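\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Est}{\widehat{\mathrm{H}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Likelihood Proof of the Convergence Rate\\ of the Graphon Entropy Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of a graphon can be estimated from one network by computing the entropy of a fitted block model. Skeja and Olhede obtained a convergence rate for this estimator from the theory of rate-optimal graphon estimation. We prove their rate directly. The estimator is essentially a normalized negative log-likelihood, and three elementary moment bounds control it. The proof covers the whole H\"older class and every sparsity level, with explicit constants. Their statement needs one correction: we show that no estimator attains its confidence level $1-e^{-C'n}$ for dense or moderately sparse graphs. We prove that level in every regime where it is attainable, and the best possible level, up to a constant in the exponent, in all others.
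\end{abstract}

\section{Introduction}
A large network is partly explained by the latent attributes of its nodes and is partly random. For exchangeable graphs, graphon entropy measures the randomness per pair of nodes that remains once those attributes are known~\cite{janson,hjs}. Skeja and Olhede~\cite{so} proposed estimating the entropy $\Ent(f)$ of a graphon $f$ by the entropy $\Est(f)$ of the network histogram~\cite{ow}. For $f=\rho_nW$ with $W$ an $\alpha$-H\"older graphon, put
\begin{equation}\label{rate}
R_n=\left((n\rho_n)^{-2\alpha/(1+\alpha)}+\frac{\rho_n\log n}{n}+\frac{\rho_n^2}{n^{\alpha}}\right)^{1/2}.
\end{equation}
Their main result~\cite[Theorem 2]{so} uses $\lceil\rho_n^{1/2}n^{1/(1+\alpha)}\rceil$ blocks. It states that, for positive constants $C_1,C_2,C'$ and uniformly over the H\"older class,
\begin{equation}\label{claim}
\Prob\left(|\Est(f)-\Ent(f)|>C_1R_n+C_2R_n^2\right)\le e^{-C'n}.
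\end{equation}

The argument in~\cite{so} linearizes the entropy around $f$, bounds the Kullback--Leibler remainder by a lemma of~\cite{wo}, and then invokes the graphon estimation rate of Klopp, Tsybakov and Verzelen~\cite[Corollary 3.6]{ktv}. Most of the work lies in this last result. It concerns least squares and holds in expectation, whereas~\eqref{claim} is a tail bound for maximum likelihood. The constants in the first two steps also deteriorate as $f$ approaches $0$ or $1$.

\textbf{Contributions.} We prove the rate without estimating the graphon. The histogram maximizes a likelihood, and its entropy is within $1/n$ of the negative logarithm of that maximum, divided by the number of pairs. It therefore suffices to compare two numbers: the maximized likelihood and the true likelihood. Counting the possible fits gives one direction, and sorting the latent variables gives the other. The only external tool beyond Markov's and Jensen's inequalities is the bounded differences inequality.

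We do not prove~\eqref{claim} in all regimes, because it is false in some of them, including $\rho_n=1$. Write $\eta_n=\rho_n\log(e/\rho_n)$. Theorem~\ref{main} gives the error bound $C_1R_n$ with failure probability
\[
\exp\left(-Cn\min\{1,R_n^2/\eta_n^2\}\right),
\]
and Theorem~\ref{lower} shows that no estimator improves the order of this exponent when $R_n=o(\eta_n)$. The obstruction is the sampling of the nodes. When the target is the entropy conditional on the latent variables, Theorem~\ref{main} gives both the rate and the confidence level of~\eqref{claim} for every $\rho_n$.

Section~\ref{sec-prelim} fixes notation. Section~\ref{sec-main} defines the estimator and states its rate. Section~\ref{sec-lower} treats the confidence level, and Section~\ref{sec-conc} concludes. Appendices A.1 and A.2 contain the entire proof of the rate. Appendices B and C serve only to show that the correction is necessary.

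\subsection{Related Work}
\subsubsection{Entropy of Random Graphs}
Janson~\cite[Theorem D.5]{janson} showed that the normalized Shannon entropy of an exchangeable graph converges to the graphon entropy. He conditions on the latent variables for one inequality and discretizes them for the other, and our two-sided comparison is in the same spirit. Rates for that convergence were given by Baker et al.~\cite{baker} and by Loehde-Woolard and Meyer~\cite{lwm}. These results concern the law of the graph, while ours concerns a statistic of one realization. The estimator of~\cite{so} was extended to multiplex graphs in~\cite{so2}. We know of no derivation of~\eqref{rate} for it other than the one in~\cite{so}.

\subsubsection{Likelihood Methods for Graphon Estimation}
The expression of the profile likelihood through block entropies is standard; see Wolfe and Olhede~\cite{wo}. The oracle labeling by ranks is taken from~\cite{ow}. Optimal rates for least squares appear in~\cite{glz,ktv}, and Gaucher and Klopp~\cite{gk} treat maximum likelihood with the fitted probabilities kept away from $0$ and $1$.

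Our counting step is a classical device from universal coding. It bounds Shtarkov's sum~\cite{shtarkov} and applies Markov's inequality to a likelihood ratio, as in the minimum description length analysis of Barron and Cover~\cite{bc}. Related coding bounds are used to select the number of blocks in~\cite{cl,cb}. The lower bound is Le Cam's two-point method~\cite[Chapter 2]{tsybakov}. As in~\cite[Proposition 3.4]{ktv}, it perturbs the law of the latent variables. Our contribution is to show that these familiar tools suffice for the entropy estimator.

\section{Notation and Background}\label{sec-prelim}
We observe the adjacency matrix $A$ of a simple undirected graph on $[n]=\{1,\dots,n\}$, where $n\ge2$. The number of pairs is $N=\binom n2\ge n^2/4$. Logarithms are natural, $0\log0=0$, and $0^0=1$.

\subsection{Graphon models}
\begin{definition}[H\"older class]
For $0<\alpha\le1$, $M>0$ and $0<\rho\le1$, let $\mathcal F_\alpha(M,\rho)$ be the set of symmetric functions $f:(0,1)^2\to[0,\rho]$ such that
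\[
|f(x,y)-f(x',y')|\le M\,|(x,y)-(x',y')|^\alpha\qquad\text{for all }x,y,x',y'.
\]
\end{definition}
This is the usual range of $\alpha$, since only constants satisfy the condition for $\alpha>1$. The class contains $\rho W$ for every $W\in\mathcal F_\alpha(M,1)$. Our upper bounds therefore apply whether the H\"older condition is placed on $W$ or on $f=\rho W$.

\begin{definition}[Exchangeable graph]
To generate $G(n,f)$, draw $\xi_1,\dots,\xi_n$ independently and uniformly from $(0,1)$, and put $\theta_{ij}=f(\xi_i,\xi_j)$. Given $\xi$, the variables $A_{ij}$, $i<j$, are independent and $\mathrm{Bernoulli}(\theta_{ij})$.
\end{definition}
We write $\Prob_\xi$ and $\E_\xi$ for probability and expectation with $\xi$ held fixed.

\subsection{Graphon entropy}
\begin{definition}[Graphon entropy and conditional entropy~\cite{janson,hjs}]
With $h(v)=-v\log v-(1-v)\log(1-v)$, set
\[
\Ent(f)=\iint_{(0,1)^2}h(f(x,y))\,\mathrm dx\,\mathrm dy,
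\qquad
\Ent_\xi(f)=\frac1N\sum_{i<j}h(\theta_{ij}).
\]
\end{definition}
Thus $\E\,\Ent_\xi(f)=\Ent(f)$. To compare the two we use the bounded differences inequality~\cite{mcdiarmid}. If $Y$ is a function of $n$ independent variables, and changing any one of them changes $Y$ by at most $d$, then
\begin{equation}\label{mcd}
\Prob\left(|Y-\E Y|>d\sqrt{nt/2}\right)\le2e^{-t},\qquad t>0.
\end{equation}

\subsection*{Sparse Regime}
We have $h(v)\le v\log(e/v)$, and the right side increases on $(0,1]$. Hence every $f\in\mathcal F_\alpha(M,\rho_n)$ satisfies
\begin{equation}\label{eta}
0\le h(f(x,y))\le\eta_n=\rho_n\log(e/\rho_n)\le1 .
\end{equation}

\section{Convergence Rate of the Graphon Entropy Estimator for a Smooth Graphon}\label{sec-main}
Fix positive group sizes $n_1,\dots,n_k$ that sum to $n$ and satisfy
\begin{equation}\label{sizes}
n_a\le 2n/k,\qquad a\in[k].
\end{equation}
The histogram of~\cite{ow,so} with bandwidth $w$ has $k=\lfloor n/w\rfloor$ groups of size $w$, with the remaining nodes added to the last group. It therefore satisfies~\eqref{sizes}.

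Let $\mathcal Z$ be the set of labelings $z:[n]\to[k]$ with these group sizes. The \emph{cell} $(a,b)$ of $z$ is the set of pairs $i<j$ with $\{z_i,z_j\}=\{a,b\}$. Let $\bar A_{ab}(z)$ be the average of $A_{ij}$ over this cell, where an empty average is $0$. For a symmetric $Q\in[0,1]^{k\times k}$, the block model likelihood is
\[
p_{z,Q}(A)=\prod_{i<j}Q_{z_iz_j}^{A_{ij}}(1-Q_{z_iz_j})^{1-A_{ij}}.
\]
For fixed $z$ it is maximized at $Q=\bar A(z)$.

\begin{definition}[Graphon entropy estimator~\cite{so}]\label{def-est}
Let $\hat z$ be any maximizer of $p_{z,\bar A(z)}(A)$ over $\mathcal Z$, and put $\widehat Q=\bar A(\hat z)$. The network histogram $\hat f$ equals $\widehat Q_{ab}$ on $I_a\times I_b$, where $I_1,\dots,I_k$ partition $(0,1)$ into intervals of lengths $n_a/n$. The estimator is
\[
\Est(f)=\Ent(\hat f)=\frac1{n^2}\sum_{i,j=1}^nh(\widehat Q_{\hat z_i\hat z_j}).
\]
\end{definition}
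The formula for $\hat f$ printed in~\cite{so} also divides by the observed edge density. That normalization targets the unscaled graphon and can make $\hat f$ exceed $1$, where $h$ is undefined, so we omit it. The negative results of Section~\ref{sec-lower} apply to every estimator and do not depend on this reading.

\begin{theorem}\label{main}
Let $0<\rho_n\le1$ and $k_0\le k\le2k_0$, where $k_0=\lceil\rho_n^{1/2}n^{1/(1+\alpha)}\rceil$. Given $C>0$, put $C_1=52+4M+8\sqrt{C+2}$. Then for every $f\in\mathcal F_\alpha(M,\rho_n)$ and every $r\ge(n\rho_n)^{-\alpha/(1+\alpha)}$, in particular for $r=R_n$,
\begin{align}
\Prob_\xi\left(|\Est(f)-\Ent_\xi(f)|>C_1r\right)&\le e^{-Cn}\quad\text{for every }\xi,\label{main1}\\
\Prob\left(|\Est(f)-\Ent(f)|>C_1r\right)&\le\exp\left(-Cn\min\{1,r^2/\eta_n^2\}\right),\label{main2}\\
\E\,|\Est(f)-\Ent(f)|&\le(95+4M)\,r.\label{main3}
\end{align}
\end{theorem}
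\begin{proof}
See Appendix A.1.
\end{proof}

The theorem needs only the first term of~\eqref{rate} and has no quadratic remainder. The graphon may take the values $0$ and $1$, and $\rho_n$ may be arbitrarily small. The range of $k$ includes $k_0$ itself and the number of groups produced by the bandwidth $\lfloor n/k_0\rfloor$. Since $\eta_n^2\le2\rho_n$, the failure probability in~\eqref{main2} with $r=R_n$ is at most $n^{-C/2}$ in every regime.

\subsection{Comparison With the Oracle Likelihood}
An oracle who knows $f$ and $\xi$ can evaluate the true likelihood of $A$. Comparing it with the maximized likelihood gives the following bound, which holds for any number of blocks. Its three terms account for overfitting, block approximation and edge noise.

\begin{proposition}\label{prop}
Let $f\in\mathcal F_\alpha(M,1)$, and assume~\eqref{sizes}. For every $\xi$ and every $t>0$, with $\Prob_\xi$-probability at least $1-4e^{-t}$,
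\begin{equation}\label{propbound}
|\Est(f)-\Ent_\xi(f)|\le\frac{13k}{n}+\frac{4M}{k^\alpha}+\frac{6\sqrt t}{n}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix A.2.
\end{proof}

\section{Attainable Confidence Levels for Graphon Entropy Estimators}\label{sec-lower}
Tilting the law of the latent variables by $\varepsilon$ can move the entropy by an amount of order $\varepsilon\eta_n$. A sample of $n$ nodes imitates such a tilt with probability $e^{-O(n\varepsilon^2)}$. The next theorem makes this precise.

\begin{theorem}\label{lower}
Let $c=\min\{M,1\}/216$ and $0<u\le c\eta_n$. For every estimator $T=T(A)$ there is $W\in\mathcal F_\alpha(M,1)$, with values in $[18c,1/4]$, such that under $G(n,\rho_nW)$,
\[
\Prob\left(|T-\Ent(\rho_nW)|>u\right)\ge\frac14\exp\left(-\frac{nu^2}{c^2\eta_n^2}\right).
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Taking $u=C_1r$ shows that the exponent in~\eqref{main2} has the optimal order when $r=o(\eta_n)$. The two theorems together determine when~\eqref{claim} is true.

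\begin{cor}\label{cor}
Fix $\alpha$, $M$ and a sequence $(\rho_n)$. If $\liminf R_n/\eta_n>0$, then for every $C'>0$ there is $C_1$ such that~\eqref{claim} holds for all $n$, uniformly over $f=\rho_nW$ with $W\in\mathcal F_\alpha(M,1)$. If $\liminf R_n/\eta_n=0$, then this uniform bound fails for infinitely many $n$, whatever the constants and whatever the estimator.
\end{cor}
\begin{proof}
See Appendix C.
\end{proof}

For $\rho_n=n^{-\beta}$, the first case occurs exactly when $\beta>\alpha/(1+2\alpha)$. In that case $\Ent(f)$ is itself $O(R_n)$ by~\eqref{eta}. The informative statement at confidence $1-e^{-Cn}$ is therefore the conditional bound~\eqref{main1}.

\section{Conclusion}\label{sec-conc}
The rate of the nonparametric graphon entropy estimator follows from the value of the maximized likelihood alone. The proof uses no bound on the distance between $\hat f$ and $f$ and never differentiates $h$, so edge probabilities near $0$ or $1$ need no extra assumptions. It recovers the rate stated in~\cite{so} and replaces the confidence level stated there by one with an exponent of optimal order. Like the original statement, it concerns an exact maximizer of the likelihood and does not address how to compute one.

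\begin{thebibliography}{99}
\bibitem{baker} O. Baker, P. K. Vippathalla, J. P. Coon, C. P. Dettmann and M. A. Badiu. Compression limits of soft random geometric graphs. Preprint, as cited in~\cite{lwm}.
\bibitem{bc} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37 (1991), 1034--1054.
\bibitem{bd} R. Bhatia and C. Davis. A better bound on the variance. \emph{Amer. Math. Monthly} 107 (2000), 353--357.
\bibitem{cb} A. Cerqueira and F. Baptist\~ao. Normalized likelihood criteria for model selection in the stochastic block model. arXiv:2604.10205, 2026.
\bibitem{cl} A. Cerqueira and F. Leonardi. Strong consistency of Krichevsky--Trofimov estimator for the number of communities in the stochastic block model. arXiv:1804.03509, 2018.
\bibitem{glz} C. Gao, Y. Lu and H. H. Zhou. Rate-optimal graphon estimation. \emph{Ann. Statist.} 43 (2015), 2624--2652.
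\bibitem{gk} S. Gaucher and O. Klopp. Maximum likelihood estimation of sparse networks with missing observations. arXiv:1902.10605, 2019.
\bibitem{hjs} H. Hatami, S. Janson and B. Szegedy. Graph properties, graph limits, and entropy. \emph{J. Graph Theory} 87 (2018), 208--229.
\bibitem{janson} S. Janson. \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}. New York J. Math. Monographs 4, 2013.
\bibitem{ktv} O. Klopp, A. B. Tsybakov and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.} 45 (2017), 316--354.
\bibitem{lwm} C. Loehde-Woolard and F. G. Meyer. Explicit bounds on the entropy of piecewise H\"older graphon models. arXiv:2608.26501, 2026.
\bibitem{mcdiarmid} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.
\bibitem{ow} S. C. Olhede and P. J. Wolfe. Network histograms and universality of blockmodel approximation. \emph{Proc. Natl. Acad. Sci. USA} 111 (2014), 14722--14727.
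\bibitem{shtarkov} Yu. M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23 (1987), 175--186.
\bibitem{so} A. Skeja and S. C. Olhede. Entropy of exchangeable random graphs. arXiv:2302.01856. We follow the version in which the estimator is Equation (3.1) and its rate is Theorem 2.
\bibitem{so2} A. Skeja and S. C. Olhede. Quantifying multivariate graph dependencies: theory and estimation for multiplex graphs. arXiv:2405.14482, 2024.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wo} P. J. Wolfe and S. C. Olhede. Nonparametric graphon estimation. arXiv:1309.5936, 2013.
\end{thebibliography}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{A.1\quad Proof of Theorem~\ref{main}}
\begin{proof}
We substitute the choice of $k$ into Proposition~\ref{prop}. Since $\alpha\le1$ and $\rho_n\le1$,
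\[
\frac kn\le4n^{-\alpha/(1+\alpha)}\le4r,\qquad
k^{-\alpha}\le\rho_n^{-\alpha/2}n^{-\alpha/(1+\alpha)}\le r,\qquad
n^{-1/2}\le r.
\]
Hence, with $\Prob_\xi$-probability at least $1-4e^{-t}$,
\begin{equation}\label{a1}
|\Est(f)-\Ent_\xi(f)|\le\left(52+4M+6\sqrt{t/n}\right)r.
\end{equation}
Taking $t=(C+2)n$ gives~\eqref{main1}.

By~\eqref{eta}, changing one $\xi_i$ changes $\Ent_\xi(f)$ by at most $(n-1)\eta_n/N=2\eta_n/n$. So~\eqref{mcd} and~\eqref{a1} show that, with probability at least $1-6e^{-t}$,
\begin{equation}\label{a2}
|\Est(f)-\Ent(f)|\le\left(52+4M+6\sqrt{t/n}\right)r+\eta_n\sqrt{2t/n}.
\end{equation}
Take $t=(C+2)\tau$ with $\tau=n\min\{1,r^2/\eta_n^2\}\in[1,n]$. The right side of~\eqref{a2} is then at most $C_1r$, and $6e^{-t}\le e^{-C\tau}$. This gives~\eqref{main2}.

For $t=s^2$, the right side of~\eqref{a2} is at most $(52+4M+8s)r$. Integrating the tail gives~\eqref{main3}, because $8\int_0^\infty6e^{-s^2}\,\mathrm ds<43$.
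\end{proof}

\section*{A.2\quad Proof of Proposition~\ref{prop}}
\begin{proof}
Fix $\xi$. We may assume $t\le N$, since otherwise the right side of~\eqref{propbound} exceeds $\log2$. Let $p$ be the probability mass function of $A$ given $\xi$, and put
\[
\hat p(A)=\max_{z\in\mathcal Z,\;Q}p_{z,Q}(A),\qquad
L=-\frac1N\log\hat p(A)=\frac1N\sum_{i<j}h(\widehat Q_{\hat z_i\hat z_j}).
\]
The last equality holds because $\widehat Q_{ab}$ is the average of $A$ over its cell. The estimator $\Est(f)$ gives weight $1-1/n$ to $L$ and weight $1/n$ to the average of the terms with $i=j$. As $0\le h\le1$, it follows that $|\Est(f)-L|\le1/n$. Moreover,
\begin{equation}\label{split}
N\bigl(L-\Ent_\xi(f)\bigr)=\log\frac{p(A)}{\hat p(A)}+S,
\qquad\text{where }S=-\log p(A)-N\Ent_\xi(f).
\end{equation}
We prove three moment bounds and then apply Markov's inequality.

\medskip\noindent\textbf{Step 1 (counting): $\E_\xi[\hat p(A)/p(A)]\le e^{3nk}$.}
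A labeling has at most $k^2$ cells. By~\eqref{sizes}, each cell average takes at most $1+(2n/k)^2$ values. Since $1+x^2\le e^x$ for $x\ge0$, the number of possible values of $(\hat z,\widehat Q)$ is at most
\[
k^n\bigl(1+(2n/k)^2\bigr)^{k^2}\le e^{nk}e^{2nk}.
\]
The function $\hat p$ is at most the sum of the corresponding mass functions $p_{z,Q}$, and each of these sums to one. Therefore $\E_\xi[\hat p(A)/p(A)]\le\sum_A\hat p(A)\le e^{3nk}$.

\medskip\noindent\textbf{Step 2 (sorting): $\E_\xi[p(A)/\hat p(A)]\le\exp(4NMk^{-\alpha})$.}
List the nodes in increasing order of $\xi_i$, and cut the list into consecutive groups of sizes $n_1,\dots,n_k$. Call this labeling $z$. Let $\ell_a$ be the largest minus the smallest latent value in group $a$, so that $\sum_a\ell_a\le1$. Let $Q_{ab}$ be the average of $\theta_{ij}$ over cell $(a,b)$. By symmetry and the H\"older condition, any two values of $\theta$ in that cell differ by at most $\delta_{ab}=M(\ell_a+\ell_b)^\alpha$.

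Let $U,V$ be the values of $\theta$ at two independent uniform pairs from a nonempty cell $(a,b)$. Since $U-V=U(1-V)-V(1-U)$,
\begin{equation}\label{var}
\operatorname{Var}U=\tfrac12\E(U-V)^2\le\tfrac12\delta_{ab}\,\E[U(1-V)+V(1-U)]=\delta_{ab}\,Q_{ab}(1-Q_{ab}).
\end{equation}
(This also follows from the Bhatia--Davis inequality~\cite{bd}.)

The expectation $\E_\xi[p(A)/p_{z,Q}(A)]$ factors over pairs. If $0<Q_{ab}<1$, a pair in cell $(a,b)$ contributes the factor
\[
\frac{\theta_{ij}^2}{Q_{ab}}+\frac{(1-\theta_{ij})^2}{1-Q_{ab}}
=1+\frac{(\theta_{ij}-Q_{ab})^2}{Q_{ab}(1-Q_{ab})}.
\]
If $Q_{ab}\in\{0,1\}$, then $\theta_{ij}=Q_{ab}$ throughout the cell and the factor is $1$. Using $\hat p\ge p_{z,Q}$, the bound $1+x\le e^x$, and~\eqref{var} in each cell, we obtain
\[
\E_\xi\frac{p(A)}{\hat p(A)}\le\exp\Bigl(\sum_{i<j}\delta_{z_iz_j}\Bigr).
\]
The claim follows, because concavity of $x\mapsto x^\alpha$ and~\eqref{sizes} give
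\[
\frac1N\sum_{i<j}\delta_{z_iz_j}
\le M\Bigl(\frac1N\sum_{i<j}(\ell_{z_i}+\ell_{z_j})\Bigr)^{\alpha}
=M\Bigl(\frac2n\sum_an_a\ell_a\Bigr)^{\alpha}\le\frac{4M}{k^\alpha}.
\]

\medskip\noindent\textbf{Step 3 (edge noise): $\E_\xi e^{\lambda S}\le e^{N\lambda^2}$ for $|\lambda|\le1$.}
Let $X_{ij}\ge0$ equal $-\log\theta_{ij}$ if $A_{ij}=1$ and $-\log(1-\theta_{ij})$ otherwise. Then $\E_\xi X_{ij}=h(\theta_{ij})$. Also $\E_\xi e^{X_{ij}}\le2$, since each possible value of $A_{ij}$ contributes $1$. The power series of the exponential gives $e^{\lambda x}\le1+\lambda x+\lambda^2(e^x-1)$ for $x\ge0$, so
\[
\E_\xi e^{\lambda X_{ij}}\le1+\lambda h(\theta_{ij})+\lambda^2\le e^{\lambda h(\theta_{ij})+\lambda^2}.
\]
The claim follows by independence, since $S=\sum_{i<j}(X_{ij}-h(\theta_{ij}))$.

\medskip
Now apply Markov's inequality to the three bounds, with $\lambda=\pm\sqrt{t/N}$ in the last. With $\Prob_\xi$-probability at least $1-4e^{-t}$,
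\[
-3nk-t\le\log\frac{p(A)}{\hat p(A)}\le4NMk^{-\alpha}+t
\qquad\text{and}\qquad |S|\le2\sqrt{Nt}.
\]
Substituting into~\eqref{split}, and using $t\le\sqrt{Nt}$ and $N\ge n^2/4$, we conclude that
\[
|\Est(f)-\Ent_\xi(f)|\le\frac1n+\frac{3nk}N+\frac{4M}{k^\alpha}+3\sqrt{\frac tN}
\le\frac{13k}n+\frac{4M}{k^\alpha}+\frac{6\sqrt t}n.\qedhere
\]
\end{proof}

\section*{B\quad Proof of Theorem~\ref{lower}}
\begin{proof}
Put $m=18c=\min\{M,1\}/12$ and $\varepsilon=u/(2c\eta_n)\le1/2$. The density $g(x)=1+\varepsilon(2x-1)$ on $(0,1)$ is at least $1/2$ and has distribution function $x-\varepsilon x(1-x)$. Its quantile function $\varphi$ is therefore $2$-Lipschitz, and
\[
\varphi(x)\ge x,\qquad\int_0^1\varphi=\int_0^1xg(x)\,\mathrm dx=\frac12+\frac\varepsilon6,\qquad\int_0^1g^2=1+\frac{\varepsilon^2}3.
\]
Define
\[
W_0(x,y)=m(1+x+y),\qquad W_1(x,y)=W_0(\varphi(x),\varphi(y)).
\]
Both take values in $[m,1/4]$. Their increments are at most
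\[
2m(|x-x'|+|y-y'|)\le4m\,|(x,y)-(x',y')|^\alpha,
\]
so both belong to $\mathcal F_\alpha(M,1)$. Let $f_j=\rho_nW_j$, and let $\Prob_j$ and $\E_j$ refer to $G(n,f_j)$.

We have $f_0\le f_1\le\rho_n/4$, and $h'(v)=\log((1-v)/v)\ge\log(e/\rho_n)$ on $(0,\rho_n/4]$. Hence
\[
\Ent(f_1)-\Ent(f_0)\ge\log(e/\rho_n)\iint(f_1-f_0)=\frac{m\varepsilon\eta_n}3=3u.
\]

Let $B$ be the event $|T-\Ent(f_1)|\le u$. If $\Prob_1(B)\le1/2$, then $W=W_1$ proves the theorem. Suppose instead that $\Prob_1(B)>1/2$. Sampling a graph from $f_1$ is the same as sampling from $f_0$ with latent variables of density $g$. By the Cauchy--Schwarz inequality,
\[
\frac14<\Prob_1(B)^2=\Bigl(\E_0\Bigl[\mathbf 1_B\prod_{i=1}^ng(\xi_i)\Bigr]\Bigr)^2
\le\Prob_0(B)\Bigl(1+\frac{\varepsilon^2}3\Bigr)^n
\le\Prob_0(B)\exp\Bigl(\frac{nu^2}{c^2\eta_n^2}\Bigr).
\]
On $B$ we have $|T-\Ent(f_0)|\ge2u$, so $W=W_0$ proves the theorem.
\end{proof}

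\section*{C\quad Proof of Corollary~\ref{cor}}
\begin{proof}
If $\liminf R_n/\eta_n>0$, there is $\delta\in(0,1]$ with $R_n\ge\delta\eta_n$ for all $n$. Applying~\eqref{main2} with $r=R_n$ and $C=C'/\delta^2$ gives~\eqref{claim}, even with $C_2=0$.

Otherwise $R_n=o(\eta_n)$ along a subsequence. Since $\eta_n\le1$, the radius $u_n=C_1R_n+C_2R_n^2$ is also $o(\eta_n)$ along it. By Theorem~\ref{lower}, the worst-case failure probability of any estimator is then at least $\frac14e^{-o(n)}$, which eventually exceeds $e^{-C'n}$.
\end{proof}

\end{document}
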